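# On the limit laws of spatial-type medians for random intervals, sets and fuzzy sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample $d_\theta$-median of a random interval, like its analogues for convex sets and fuzzy sets, is a spatial median in a Hilbert space. We determine all limit laws of its rescaled error, assuming only that the data are not concentrated on a line. The limits are Gaussian, belong to an infinite-dimensional family with faster rates, or are carried by a line. We characterize their domains of attraction, except for one Gaussian law in infinite dimension. It follows that the usual inverse moment condition is necessary for a non-collinear root-$n$ limit. In the first two families, the bootstrap is consistent exactly in the Gaussian case, whereas sign-based confidence regions attain the optimal rate in both.

## 1 Introduction

Many observations are recorded as intervals, convex sets or fuzzy sets. Their Aumann-type mean is sensitive to outliers, and several robust alternatives have been developed (see, for instance, Sinova and Van Aelst 2018; Sinova *et al.* 2021). One of them is the $d_\theta$-median, which minimizes the mean distance in the metric of Bertoluzza *et al.* (1995). Sinova and Van Aelst (2015) proved that it is strongly consistent whenever it exists and is unique, and proposed inference based on it as the next step.

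Inference requires the distribution of the estimation error. The spatial median is known to be asymptotically normal at rate $\sqrt n$ under regularity conditions, both in finite dimension (Brown 1983; Haberman 1989; Niemiro 1992; Koltchinskii 1997) and in infinite dimension (Chakraborty and Chaudhuri 2014). The most general result of this kind that we know is due to Romon (2022). It covers every separable Hilbert space and requires $E\|X-m\|^{-1}<\infty$, where $m$ is the median.

Consistency needs no such condition (see also Jaffe 2024), and the condition fails in simple models. For example, it fails in every dimension if the distance from an observation to the median is uniformly or exponentially distributed.

On the real line the problem was settled by Smirnov (1952), who found all limit laws of the sample median and their domains of attraction. Knight (1998a, b) studied the corresponding non-regular limits for $L_1$ regression and for the bootstrap. To our knowledge, no such classification is available for the spatial median, even in the plane. We give one in every separable Hilbert space.

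Deriving a limit law from the convergence of convex criteria is a standard method (see Knight 1998a). Our main task is the reverse implication. We show that the limit law determines the limiting criterion, and that this criterion determines the behaviour of the data near the median.

Section 2 fixes the setting. The limit laws are classified in Section 3, and their domains of attraction are found in Section 4. Section 5 treats the bootstrap and confidence regions, and Section 6 contains some final comments.

## 2 The $d_\theta$-median as a spatial median

For $\theta>0$, the map $K\mapsto(\operatorname{mid}K,\sqrt\theta\,\operatorname{spr}K)$ is an isometry from the compact intervals with the $d_\theta$ metric onto a Euclidean half-plane. Support functions similarly identify convex sets and fuzzy sets with convex cones in $L^2$ spaces (Trutschnig *et al.* 2009). We therefore consider a random element $X$ of a real separable Hilbert space $\mathbb V$. **Throughout, $X$ is not concentrated on a line.**

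**Definition 1.** The *median* $m$ of $X$ is the minimizer of $x\mapsto E[\|X-x\|-\|X\|]$. It exists and is unique (Kemperman 1987).

**Definition 2.** For a simple random sample $X_1,\dots,X_n$ from $X$, a *sample median* $\widehat m_n$ is any measurable minimizer of $x\mapsto\sum_i\|X_i-x\|$.

Both lie in the closed convex hull of the support, because projecting onto this hull reduces all the distances involved. For random intervals they are thus the $d_\theta$-median and the sample $d_\theta$-median.

We translate so that $m=0$ and replace $\mathbb V$ by the closed linear span of the support. Then $\dim\mathbb V\ge2$. Put $R=\|X\|$, $p=P(R=0)$, and $U=X/R$ on $\{R>0\}$. The optimality condition for $m$ is
$$\|E[U;R>0]\|\le p.$$
If the inequality is strict, the strong law of large numbers gives $\widehat m_n=m$ for all large $n$, almost surely. We set this trivial case aside. If $p>0$, define $U=-E[U;R>0]/p$ on $\{R=0\}$. In all remaining cases,
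$$X=RU,\qquad\|U\|=1,\qquad EU=0.$$

The operator $\Sigma=E[U\otimes U]$ is injective and has trace one. Let $(\eta_j)$ be an orthonormal basis of its eigenvectors. Writing $\Rightarrow$ for convergence in distribution in the norm topology,
$$Z_n=n^{-1/2}\sum_{i=1}^nU_i\Rightarrow Z\sim N(0,\Sigma),$$
and $Z$ has full support.

Let $\mathbb B$ be the weak closure of the unit sphere, with the weak topology. It is the sphere in finite dimension and the closed unit ball otherwise. In both cases it is compact and metrizable. For $r\ge0$, $u\in\mathbb B$ and $v\in\mathbb V$, put
$$\beta(r,u;v)=\rho-r+\langle u,v\rangle,\qquad\rho=\sqrt{r^2-2r\langle u,v\rangle+\|v\|^2}.$$
Since $\rho^2=\|v-ru\|^2+r^2(1-\|u\|^2)$, this function is convex in $v$. It vanishes at $v=0$, and $\beta(cr,u;cv)=c\beta(r,u;v)$ for $c>0$. Moreover,
$$\frac{\|v\|^2-\langle u,v\rangle^2}{2(r+\|v\|)}\le\beta(r,u;v)\le\frac{3\|v\|^2}{r+\|v\|},\tag{1}$$
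$$\beta(r,u;v)\ge\|v\|+\langle u,v\rangle-2r.\tag{2}$$
The lower bound in (1) follows from $\beta\cdot(\rho+r-\langle u,v\rangle)=\|v\|^2-\langle u,v\rangle^2$. The upper bound follows from $\beta\le\min\{2\|v\|,\|v\|^2/(2r)\}$, and (2) from $\rho\ge\|v\|-r$.

For unit vectors $e,e'$ we have $\langle u,e\rangle^2+\langle u,e'\rangle^2\le1+|\langle e,e'\rangle|$. Hence, for $t>0$,
$$\beta(r,u;te)+\beta(r,u;te')\ge\frac{t^2(1-|\langle e,e'\rangle|)}{2(r+t)}.\tag{3}$$

## 3 Limit laws of the sample median

For $0<\alpha<1$ and a probability measure $\sigma$ on $\mathbb B$, define
$$H_{\alpha,\sigma}(v)=\int_{\mathbb B}\int_0^\infty\beta(r,u;v)\,\alpha r^{\alpha-1}\,dr\,\sigma(du).$$
This function is finite, convex and positively homogeneous of degree $1+\alpha$. If $\|\int u\,d\sigma\|<1$, then by (1) and (2) it lies between two positive multiples of $\|v\|^{1+\alpha}$.

Given numbers $a_n>0$, write $Y_n=(\widehat m_n-m)/a_n$.

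**Theorem 1.** *Suppose that $Y_n\Rightarrow Y$ and $P(Y\ne0)>0$. Then $a_n=O(n^{-1/2})$, and $(a_n)$ is regularly varying with index $-1/(2\alpha)$ for some $\alpha\in(0,1]$. Up to a positive factor, $Y$ has one of the following laws.*

*(a) $\alpha=1$ and $Y=(I-T)^{-1}Z$, where $T=\int u\otimes u\,d\sigma$ for a probability measure $\sigma$ on $\mathbb B$, and $\|T\|<1$.*

*(b) $\alpha<1$ and*
$$Y=Y_{\alpha,\sigma}:=\operatorname*{arg\,min}_v\{H_{\alpha,\sigma}(v)-\langle Z,v\rangle\},$$
*where $\sigma$ is a probability measure on $\mathbb B$ with $\|\int u\,d\sigma\|<1$.*

*(c) $Y=(c_+\xi_+^{1/\alpha}-c_-\xi_-^{1/\alpha})e$, where $\xi$ is standard normal, $e$ is a unit vector, $c_+>0$, $c_-\ge0$, and $c_-=0$ unless $\alpha=1$.*

All these laws occur, as shown in Proposition 1 below. Those in (b) are never Gaussian, since $\|Y_{\alpha,\sigma}\|\ge c\|Z\|^{1/\alpha}$ for some $c>0$.

The proof uses the convex functions
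$$H_n(v)=\sqrt n\,E\beta(R/a_n,U;v),\qquad\widehat H_n(v)=\frac1{\sqrt n}\sum_{i=1}^n\beta(R_i/a_n,U_i;v).$$
By Definition 2, $Y_n$ minimizes $\widehat H_n(v)-\langle Z_n,v\rangle$. We need three lemmas.

**Lemma 1.** *If $a_n\to0$, then for every $M>0$,*
$$\sup_{\|v\|\le M}\frac{|\widehat H_n(v)-H_n(v)|}{1+H_n(v)}\longrightarrow0\quad\text{in probability}.\tag{4}$$

*Proof.* Put $r=R/a_n$ and split $\widehat H_n-H_n$ according to the value of $r$. We use the fact that a centred sum of $n$ independent copies of a Hilbert-valued variable $W$, divided by $\sqrt n$, has expected norm at most $(E\|W\|^2)^{1/2}$.

If $p>0$, the part with $r=0$ is at most $|\widehat p/p-1|\,H_n(v)$ in absolute value, where $\widehat p$ is the sample frequency of $\{R=0\}$.

For $0<r\le3M$, we use the theorem of Schoenberg (1938) that there is a map $\varphi$ from $\mathbb V$ into a Hilbert space with $\varphi(0)=0$ and $\|\varphi(x)-\varphi(v)\|^2=\|x-v\|$. It gives
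$$\beta(r,U;v)=\|v\|-2\langle\varphi(rU),\varphi(v)\rangle+\langle U,v\rangle.$$
The expected supremum of this part is therefore at most $6M\,P(0<r\le3M)^{1/2}$.

For $r>3M$, expand $\sqrt{1-2s+t^2}-1+s=\sum_{j+k\ge2}c_{jk}s^jt^k$. Here $C_0=\sum|c_{jk}|3^{-j-k}$ is finite, because $2/3+1/9<1$. Thus
$$\beta(r,U;v)=\sum_{j+k\ge2}c_{jk}\|v\|^k\,\langle r^{1-j-k}U^{\otimes j},v^{\otimes j}\rangle,$$
and the expected supremum of this part is at most $9M^2C_0\,E[r^{-2};r>3M]^{1/2}$.

The last two bounds add up to at most
$$C_M\,E[\min\{1,a_n^2/R^2\};R>0]^{1/2},\tag{5}$$
where $C_M$ depends only on $M$. This tends to zero. $\square$

A continuous convex function $f$ on $\mathbb V$ almost surely has partial derivatives at $Z$ in all directions $\eta_j$, since the coordinates of $Z$ are independent and have densities. Hence it has a unique subgradient $\nabla f(Z)$ there. The next lemma is a Hilbert space form of the uniqueness theorem of McCann (1995).

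**Lemma 2.** *If $f,g$ are continuous and convex, and $\nabla f(Z)$ and $\nabla g(Z)$ have the same law, then $f-g$ is constant.*

*Proof.* By conditioning on the common value, construct two copies $Z,Z'$ with $\nabla f(Z)=\nabla g(Z')=:W$. Convexity gives
$$f(Z')-f(Z)\ge\langle W,Z'-Z\rangle\ge g(Z')-g(Z).$$
Thus $(f-g)(Z')\ge(f-g)(Z)$. The two sides have the same law, so all these inequalities are almost surely equalities. Then $W$ is also a subgradient of $f$ at $Z'$, and $\nabla f(Z')=\nabla g(Z')$ almost surely.

It follows that $f-g$ is constant on almost every line parallel to $\eta_j$. By continuity and full support, it is constant on every such line, for every $j$. Hence it is constant. $\square$

**Lemma 3.** *(i) Let $\gamma>0$, and let $\mu$ be a signed Radon measure on $(0,\infty)\times\mathbb B$ with $\int(1+r)^{-2\gamma}d|\mu|<\infty$. If*
$$\int(r^2+s-2r\langle u,v\rangle)^{-\gamma}\,d\mu=0\quad\text{whenever }s>\|v\|^2,$$
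*then $\mu=0$.*

*(ii) A measure $\nu$ on $(0,\infty)\times\mathbb B$ with $\int(1+r)^{-1}d\nu<\infty$ is determined by the function $H(v)=\int\beta(r,u;v)\,d\nu$.*

*Proof.* (i) Replace $v$ by $\varepsilon v$ and expand in powers of $\varepsilon$. The binomial series converges uniformly for small $\varepsilon$, because $2r/(r^2+s)\le s^{-1/2}$. We obtain
$$\int r^j\langle u,v\rangle^j(r^2+s)^{-\gamma-j}\,d\mu=0\qquad(j\ge0,\ s>0,\ v\in\mathbb V).$$
Now $(r^2+s)^{-\gamma-j}$ is a constant multiple of $\int_0^\infty x^{\gamma+j-1}e^{-sx}e^{-r^2x}dx$. Two applications of the uniqueness of Laplace transforms show that the $r$-marginal of $\langle u,v\rangle^j\mu$ vanishes. The functions $\langle\cdot,v\rangle^j$ span a dense subspace of $C(\mathbb B)$, so $\mu=0$.

(ii) Suppose first that $\dim\mathbb V=\infty$. For $s=\|v\|^2+\tau^2$, dominated convergence gives
$$\lim_kH(v+\tau\eta_k)=\int\Big(\sqrt{r^2+s-2r\langle u,v\rangle}-r+\langle u,v\rangle\Big)d\nu.$$
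Differentiate in $s$ and apply (i), with $\gamma=1/2$, to the difference of two representing measures.

In finite dimension $d$ we use a Fourier argument, as Koltchinskii (1997) did for probability measures. View $\nu$ as a measure in $x=ru$. For every Schwartz function $\chi$, (1) and Fubini's theorem give
$$\int H\,\Delta\chi\,dv=(d-1)\int(\chi*\|\cdot\|^{-1})\,d\nu.$$
The Fourier transform of $\|x\|^{-1}$ is a positive multiple of $\|\omega\|^{1-d}$. So the difference of two representing measures has its Fourier transform supported at the origin, and therefore has a polynomial density. The integrability condition forces this polynomial to vanish. $\square$

Recall that $H_n$ *$\Gamma$-converges* to $H$ if $\liminf H_n(v_n)\ge H(v)$ whenever $v_n\to v$, and every $v$ has a *recovery sequence* $v_n\to v$ with $H_n(v_n)\to H(v)$. We use the following facts (Dal Maso 1993). Every sequence of functions on $\mathbb V$ has a $\Gamma$-convergent subsequence. It $\Gamma$-converges if all its subsequential limits agree. Limits of convex functions are convex and lower semicontinuous.

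On the compact space $\mathbb K=[0,\infty]\times\mathbb B$, define
$$\lambda_n(A)=\sqrt n\,E\big[(1+R/a_n)^{-1};\,(R/a_n,U)\in A\big],\qquad h_n=\lambda_n(\mathbb K).$$
Then $H_n(v)=\int(1+r)\beta(r,u;v)\,d\lambda_n$. The integrand extends continuously to $\mathbb K$, with value $\frac12(\|v\|^2-\langle u,v\rangle^2)$ at $r=\infty$.

*Proof of Theorem 1.* We will establish the following statements.

- **(S-1)** $a_n=O(n^{-1/2})$.
- **(S-2)** $H_n$ $\Gamma$-converges to a function $H$ whose convex conjugate $f$ is finite and continuous, and $Y$ has the law of $\nabla f(Z)$. Either $(h_n)$ is bounded and $H$ is finite, or $h_n\to\infty$ and $H=\infty$ outside a line. Moreover,
$$\liminf H_n(v_n)\ge H(v)\quad\text{whenever }v_n\to v\text{ weakly}.\tag{6}$$
- **(S-3)** For some $\alpha\in(0,1]$, $(a_n)$ is regularly varying with index $-1/(2\alpha)$, and $H$ is homogeneous of degree $1+\alpha$.
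- **(S-4)** If $(h_n)$ is bounded, the limit is of type (a) or (b).
- **(S-5)** If $h_n\to\infty$, the limit is of type (c).

*(S-1)* The operator $E[U\otimes U/(1+R)]$ has rank at least two, so its norm is smaller than its trace. By (1), $E\beta(R,U;v)\ge c_0\|v\|^2$ for $\|v\|\le1$, with $c_0>0$.

Apply Lemma 1 with the normalization $n^{-1/2}$. With probability tending to one, the sample criterion is at least $c_0M^2/2-1-M\|Z_n\|$ on the sphere $\|v\|=M$. It is convex and vanishes at zero, so $\widehat m_n=O_P(n^{-1/2})$. Since $Y$ is not almost surely zero, (S-1) follows.

*(S-2)* From any subsequence, extract a further one along which $H_n$ $\Gamma$-converges to some $H$, $(Z_n,Y_n)\Rightarrow(Z,Y)$, and either $h_n\to\infty$ or $\lambda_n$ converges weakly to a finite measure $\lambda$. Note that $H\ge0$ and $H(0)=0$.

By Skorokhod's representation, we may assume that $(Z_n,Y_n)$ converges almost surely, and that (4) holds almost surely for all integers $M$. The minimizing property of $Y_n$ gives
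$$H(Y)-\langle Z,Y\rangle\le\liminf H_n(v_n)-\langle Z,v\rangle\quad\text{whenever }v_n\to v\text{ weakly}.\tag{7}$$
Taking recovery sequences shows that $Y$ minimizes $H-\langle Z,\cdot\rangle$. Consequently,
$$H(te)/t\uparrow\infty\quad(t\to\infty)\quad\text{for every }e\ne0.\tag{8}$$
Indeed, if the limit were finite, then $\langle Z,e\rangle$ would exceed it with positive probability, and the criterion would be unbounded below.

Suppose that $h_n\to\infty$. If $H$ were finite at two linearly independent points, we could shrink their recovery sequences to a common length $t\le1$ and keep $H_n$ bounded along them. This contradicts (3). So $H=\infty$ outside a line through zero, and (8) shows that $f$ is finite.

Suppose instead that $\lambda_n\to\lambda$. The functions $H_n$ are uniformly bounded on balls, hence uniformly Lipschitz on balls, so
$$H(v)=\int(1+r)\beta(r,u;v)\,d\lambda.\tag{9}$$
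Put $h(t)=\int t(1+r)/(r+t)\,d\lambda$. For unit vectors $e,e'$, (1) and (3) yield
$$\frac{H(te)}t\le3h(t),\qquad\frac{H(te)+H(te')}t\ge\frac{1-|\langle e,e'\rangle|}2\,h(t).$$
By (8), $h(t)\to\infty$.

Assume that $H(t_ke_k)\le Ct_k$ for unit vectors $e_k$ and $t_k\to\infty$. Then $H(te_k)\le Ct$ for $t\le t_k$, so $|\langle e_k,e_l\rangle|\to1$ as $k,l\to\infty$. A subsequence of $(e_k)$ therefore converges in norm, and its limit violates (8). Hence $H(v)/\|v\|\to\infty$ as $\|v\|\to\infty$, and again $f$ is finite.

In both cases $f$ is finite, convex and lower semicontinuous, hence continuous. Also $f(0)=0$ and $Y=\nabla f(Z)$. By Lemma 2, $f$ and $H$ do not depend on the subsequence. This proves convergence of the whole sequence and the stated alternative.

Finally, (7) says that $\liminf H_n(v_n)\ge\langle Z,v\rangle-f(Z)$ almost surely. By continuity and full support, $Z$ may be replaced by any $z\in\mathbb V$. Taking the supremum over $z$ proves (6).

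*(S-3)* Fix $k>0$, and put $n'=\lfloor kn\rfloor$ and $\kappa_n=a_{n'}/a_n$. Then
$$H_{n'}(v)=\sqrt{n'/n}\;H_n(\kappa_nv)/\kappa_n.\tag{10}$$
Since $Y$ is not almost surely zero, there is $v_0\ne0$ with $H(v_0)<\infty$. Let $(v_n)$ be a recovery sequence at $v_0$ for $(H_{n'})$.

If $\kappa_n\to\infty$ along a subsequence, then for each $t>0$ we eventually have $H_n(tv_n)/t\le H_n(\kappa_nv_n)/\kappa_n$. This gives $H(tv_0)/t\le H(v_0)/\sqrt k$, contrary to (8). Exchanging $n$ and $n'$ excludes $\kappa_n\to0$.

For any limit point $\kappa$ of $(\kappa_n)$, (10) gives
$$H(v)=\frac{\sqrt k}{\kappa}H(\kappa v),\qquad\text{and so}\qquad f(z)=\frac{\sqrt k}{\kappa}f(z/\sqrt k).$$
As $f$ is not identically zero, $\kappa$ is unique. Thus $a_{\lfloor kn\rfloor}/a_n$ has a positive finite limit for every $k>0$.

Such a sequence is regularly varying and satisfies $a_{n+1}/a_n\to1$ (Bingham *et al.* 1987, Section 1.9). By (S-1), its index is $-1/(2\alpha)$ with $0<\alpha\le1$. Substituting $\kappa=k^{-1/(2\alpha)}$ gives $H(\kappa v)=\kappa^{1+\alpha}H(v)$.

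*(S-4)* Let $\lambda$ be any limit point of $(\lambda_n)$, so that (9) holds. By (3), a part of $\lambda$ that contributes nothing to $H$ must be zero. By (1) and dominated convergence, the contribution of $\{r=\infty\}$ equals $\lim_{t\to\infty}H(tv)/t^2$.

If $\alpha=1$, it follows that $\lambda$ is carried by $\{r=\infty\}$. Hence
$$H(v)=\frac c2\langle(I-T)v,v\rangle,\qquad c=\lambda(\mathbb K),\qquad cT=\int u\otimes u\,d\lambda.$$
By (8) and compactness of $T$, we have $c>0$ and $\|T\|<1$. This is type (a). Note that $H$ determines $c$, and therefore $T$. Indeed, $c(d-1)=2\sum_jH(\eta_j)$ in finite dimension $d$, and $c=2\lim_jH(\eta_j)$ in infinite dimension.

If $\alpha<1$, then $\lambda\{r=\infty\}=0$. The contribution of $\{r=0\}$ is at most $\lim_{t\to0}H(tv)/t=0$, so $\lambda\{r=0\}=0$ too. By Lemma 3(ii), $H$ determines $\nu=(1+r)\lambda$. In particular, the whole sequence $(\lambda_n)$ converges.

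Homogeneity gives $H(v)=t^{-\alpha}\int\beta(r/t,u;v)\,d\nu$ for every $t>0$. Applying Lemma 3(ii) again,
$$\nu\big((0,t]\times A\big)=t^\alpha\,\nu\big((0,1]\times A\big).$$
Thus $H=cH_{\alpha,\sigma}$, with $c>0$ by (8). If $\|\int u\,d\sigma\|=1$, then $\sigma$ is a point mass at a unit vector $u$, and $H(-tu)=0$ for all $t>0$. This contradicts (8), so the limit is of type (b).

*(S-5)* Here $H=\infty$ outside a line $\mathbb Re$. After changing the sign of $e$ if necessary,
$$H(\pm te)=b_\pm t^{1+\alpha}\quad(t>0),\qquad0<b_+<\infty,\quad0<b_-\le\infty.\tag{11}$$
Minimization gives the formula in (c), with
$$c_\pm^\alpha=\frac{\langle\Sigma e,e\rangle^{1/2}}{(1+\alpha)b_\pm}.$$

It remains to exclude the case $b_-<\infty$, $\alpha<1$. In that case, adding (2) along recovery sequences at $e$ and $-e$ gives $\sqrt n\,P(R\le a_n/4)\le C$. Potter's bounds give $\varepsilon>0$ such that $a_n/a_l\le C(l/n)^{1/2+\varepsilon}$ for $1\le l\le n$.

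Put $t_j=a_{\lfloor n4^{-j}\rfloor}/4$ for $0\le j\le N=\lfloor\log_4n\rfloor$. Considering the first $j$ with $R\le t_j$, we get
$$\frac{a_n}{R+a_n}\le1_{\{R\le t_0\}}+\sum_{j=1}^N\frac{a_n}{t_{j-1}}1_{\{R\le t_j\}}+\frac{a_n}{t_N}.$$
Therefore $h_n\le C'(1+\sum_j4^{-j\varepsilon}+\sqrt n\,a_n)$. This is bounded, a contradiction. $\square$

## 4 Domains of attraction

The conditions involve the following quantities as $t\downarrow0$:
$$F(t)=P(R\le t),\qquad L(t)=E[R^{-1};R>t],\qquad T_t=\frac{E[R^{-1}U\otimes U;R>t]}{L(t)}.$$

**Theorem 2.** *Let $a_n\to0$, and let $T$, $\alpha$ and $\sigma$ be as in the corresponding parts of Theorem 1.*

*(a) If $T\ne0$, then $Y_n\Rightarrow(I-T)^{-1}Z$ if and only if*
$$p=0,\qquad L\text{ is slowly varying at }0,\qquad\sqrt n\,a_nL(a_n)\to1,\tag{12}$$
*and $\|T_tv-Tv\|\to0$ for every $v$. If $T=0$, which is possible only in infinite dimension, these conditions are necessary, and they are sufficient when $\limsup\|T_t\|<1$.*

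*(b) $Y_n\Rightarrow Y_{\alpha,\sigma}$ if and only if $F$ is regularly varying at $0$ with index $\alpha$, $\sqrt n\,F(a_n)\to1$, and, for every $\psi\in C(\mathbb B)$,*
$$E[\psi(U)\mid R\le t]\to\int\psi\,d\sigma,\tag{13}$$
$$\Big\|E[\psi(U)U\mid R\le t]-\int\psi(u)u\,d\sigma\Big\|\to0.\tag{14}$$

*(c) $Y_n$ converges to a law of type (c) if and only if $H_n$ $\Gamma$-converges to the corresponding function (11), extended by $\infty$ outside $\mathbb Re$.*

In finite dimension (14) follows from (13). Condition (b) then says that $X-m$ is multivariate regularly varying at the origin.

*Proof.* We first describe the limits of $H_n$ along sequences that converge only weakly. We then prove necessity and sufficiency.

*Weakly convergent sequences.* This part is needed only in infinite dimension. Suppose that $(h_n)$ is bounded and $H_n\to H$ pointwise. Let $e_n$ be unit vectors tending weakly to zero. Along a subsequence, the images of $\lambda_n$ under
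$$(r,u)\mapsto(r,u,w),\qquad w=\langle u,e_n\rangle,$$
converge to a measure $\lambda'$.

For every orthogonal projection $\pi$ of finite rank, $\|\pi u\|^2+\langle u,e_n\rangle^2\le1+\|\pi e_n\|$. So $\lambda'$ is carried by $\{\|u\|^2+w^2\le1\}$. Computing $\beta$ in $\mathbb V\oplus\mathbb R$, we have, whenever $\tau_n\to\tau$,
$$H_n(v+\tau_ne_n)\to J(v,\tau):=\int(1+r)\,\beta\big(r,(u,w);(v,\tau)\big)\,d\lambda',\qquad J(v,0)=H(v).$$

If $h_n\to1$ and $\lambda_n\{r\le x\}\to0$ for every finite $x$, then $\|T_{a_n}-\int u\otimes u\,d\lambda_n\|\to0$. In this case
$$J(v,\tau)=H(v)-\tau\lim\langle T_{a_n}v,e_n\rangle+\frac{\tau^2}2\big(1-\lim\langle T_{a_n}e_n,e_n\rangle\big).\tag{15}$$

We also use an elementary test. A weakly convergent sequence $(x_n)$ converges in norm if $\langle x_n,e_n\rangle\to0$ for every weakly null sequence of unit vectors, along every subsequence.

*Necessity.* Lemma 2 identifies the function $H$ in (S-2). This proves necessity in (c). In (a) and (b), (6) gives $J(v,\tau)\ge J(v,0)$ for all $v$ and $\tau$. Since $a_{n+1}/a_n\to1$, we can also choose $n(t)$ with $a_{n(t)}/t\to1$ as $t\downarrow0$.

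In (a), (S-4) shows that $h_n\to1$, that $\lambda_n\{r\le x\}\to0$, and that $T_{a_n}v\to Tv$ weakly. Hence $p=0$, and for every $x>0$,
$$\sqrt n\,a_nL(xa_n)=\int_{r>x}\frac{1+r}r\,d\lambda_n\to1.$$
Using $n(t)$ and the monotonicity of $L$, we obtain (12) and $\|T_t-T_{a_{n(t)}}\|\to0$. The linear term in (15) must vanish, so $T_{a_n}v\to Tv$ in norm.

In (b), (S-4) shows that $\lambda_n\to(1+r)^{-1}d(r^\alpha)\otimes\sigma$. Hence
$$\sqrt n\,E[\psi(U);R\le xa_n]\to x^\alpha\int\psi\,d\sigma\qquad(x>0).\tag{16}$$
Using $n(t)$ and the monotonicity of $F$, we obtain all the conditions except (14).

To prove (14), put $\nu'=(1+r)\lambda'$. In the inequality $J(v,\tau)\ge J(v,0)$, replace $v$ by $v+\tau'\eta_k$ and let $k\to\infty$. The inequality persists with $\|v\|^2$, under the square root, replaced by any $s>\|v\|^2$. Differentiating at $\tau=0$, which is justified by convexity, gives
$$\int w\Big(1-\frac r{\sqrt{r^2+s-2r\langle u,v\rangle}}\Big)d\nu'=0.$$
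Now differentiate in $s$, and apply Lemma 3(i) with $\gamma=3/2$ to the $(r,u)$-marginal of $rw\,\nu'$. We conclude that
$$w\text{ has conditional mean zero given }(r,u)\text{ under }\lambda'.\tag{17}$$
In particular, $\langle E[\psi(U)U\mid R\le a_n],e_n\rangle\to0$. The test above gives (14) along $(a_n)$. It then holds as $t\downarrow0$, because $F(t)/F(a_{n(t)})\to1$.

*Sufficiency.* We first check that $H_n$ $\Gamma$-converges to the required function $H$. In (c) this is assumed.

In (a), Karamata's theorem gives
$$F(t)=\int_0^t(L(s)-L(t))\,ds=o(tL(t)).$$
Thus $\lambda_n\{r\le x\}\to0$, $h_n\to1$, and $H_n(v)\to\frac12\langle(I-T)v,v\rangle$.

We also have $\limsup\|T_t\|<1$ when $T\ne0$. Otherwise, as $T_t$ has trace one, $\|T_t^2-T_t\|\to0$ along a sequence. Then $T^2=T$, and $\|T\|<1$ forces $T=0$.

In (b), the hypotheses give (16), and Karamata's theorem gives
$$\lambda_n\{r>x\}\le\sqrt n\,a_nL(xa_n)\to\frac\alpha{1-\alpha}\,x^{\alpha-1}.$$
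So no mass escapes to $r=\infty$, and $H_n\to H_{\alpha,\sigma}$ pointwise. In both (a) and (b), the uniform Lipschitz bounds turn pointwise convergence into $\Gamma$-convergence.

Let $f$ be the conjugate of $H$. Fix $z\ne0$ at which $f$ has a unique subgradient $y$. We claim that every bounded sequence, or subsequence, with
$$\limsup\{H_n(v_n)-\langle z,v_n\rangle\}\le H(y)-\langle z,y\rangle\tag{18}$$
converges to $y$ in norm. By $\Gamma$-convergence, it suffices to prove relative compactness. In finite dimension this is automatic.

In (c) we have $h_n\to\infty$, since $H$ is not finite. Compare $v_n$ with a recovery sequence at $e$, using (3). Unless $v_n$ tends to zero, its direction approaches $\pm e$, which gives relative compactness.

In (a) and (b), failure of compactness would give a subsequence $v_n=v+\tau_ne_n$ as above, with $\tau_n\to\tau>0$. By (18),
$$J(v,\tau)-\langle z,v\rangle\le H(y)-\langle z,y\rangle\le H(v)-\langle z,v\rangle.\tag{19}$$
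In (a), this contradicts (15).

In (b), condition (14) implies (17). The function $\tau\mapsto\beta(r,(u,w);(v,\tau))$ is convex. Outside a $\nu'$-null set, its derivative at zero is $w(1-r/\rho)$. Since $\rho\ge r|w|$, this is bounded in absolute value by $\min\{2,\|v\|/r\}$. It is therefore $\nu'$-integrable, and its integral is zero by (17).

Thus $J(v,\tau)\ge H(v)$, and (19) forces $v=y$. This point is nonzero, because $z\ne0$ and $H(v)=o(\|v\|)$ at zero. For $r<\|v\|/2$ we have $\rho>r|w|$, so the integrand is strictly convex in $\tau$ on a set of positive measure. Hence $J(v,\tau)>H(v)$, contrary to (19). The claim follows.

Now let $z_n\to z$, and let $\widetilde H_n$ be deterministic convex functions satisfying (4) in place of $\widehat H_n$. Then
$$\text{any minimizers of }\widetilde H_n-\langle z_n,\cdot\rangle\text{ converge to }y.\tag{20}$$
To see this, let $(y_n)$ be a recovery sequence at $y$. Suppose that infinitely many minimizers are at distance at least $\varepsilon$ from $y_n$. Take $v_n$ at distance $\varepsilon$ from $y_n$ on the segment joining $y_n$ to the minimizer. By convexity and (4), $(v_n)$ satisfies (18), which contradicts the claim.

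Lemma 1, Skorokhod's representation and (20) yield $Y_n\Rightarrow\nabla f(Z)$. $\square$

**Corollary 1.** *The sequence $\sqrt n(\widehat m_n-m)$ converges in distribution to a law not concentrated on a line if and only if $E\|X-m\|^{-1}<\infty$.*

*Proof.* Such a limit has $\alpha=1$, so it is of type (a). By (12), applied to a constant multiple of $n^{-1/2}$, we have $p=0$ and $L$ is bounded. Conversely, if $ER^{-1}<\infty$, then $T_t$ converges in norm to an operator of trace one and rank at least two, and Theorem 2(a) applies. $\square$

**Example.** Let $V$ be uniform on the unit circle. Let $W$ be independent of $V$, with $P(W\le t)=t^a$ on $[0,1]$. Define a random interval by
$$\operatorname{mid}X=WV_1,\qquad\operatorname{spr}X=(1+WV_2)/\sqrt\theta.$$
Its sample $d_\theta$-median is asymptotically normal at rate $\sqrt n$ if $a>1$, and at rate $\sqrt n\log n$ if $a=1$. If $0<a<1$, the rate is $n^{1/(2a)}$ and the limit is a multiple of $\|Z\|^{1/a-1}Z$.

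**Proposition 1.** *Every law in Theorem 1 occurs. In (a) and (b), $\Sigma$ can be any injective covariance operator of trace one.*

*Proof.* Consider (a) and (b). Let $s_j$ be the eigenvalue of $\Sigma$ at $\eta_j$, and let $\pi_k$ be the projection onto the span of $\eta_1,\dots,\eta_k$. In infinite dimension, let $\sigma_k$ be the law of
$$\pi_ku+(1-\|\pi_ku\|^2)^{1/2}\zeta_k,$$
where $u\sim\sigma$ and $\zeta_k$ is independent of $u$ and uniform on $\{\pm\eta_{k+1},\pm\eta_{k+2}\}$. For $\psi\in C(\mathbb B)$, we have $\int\psi\,d\sigma_k\to\int\psi\,d\sigma$, and $\int\psi(u)u\,d\sigma_k\to\int\psi(u)u\,d\sigma$ in norm. Choose $t_k\downarrow0$, $k\ge1$, with
$$t_k^\alpha\le2^{-k-1}\min_{j\le k+2}s_j.$$
In finite dimension, take $\sigma_k=\sigma$ and take the minimum over all $j$.

Place the measure $d(r^\alpha)\otimes\sigma_k$ on the shell $t_{k+1}<r\le t_k$, for each $k$. Add the image of the resulting measure under $ru\mapsto-u$. The directions now have integral zero, and their second moment $\Sigma_0$ satisfies $\Sigma_0\le\Sigma$. Complete the measure by splitting each eigenvalue of $\Sigma-\Sigma_0$ equally between its unit eigenvector and the opposite vector.

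The result is a probability measure with median zero, sign covariance $\Sigma$, and $F(t)=t^\alpha$ near zero. For $\alpha<1$ it satisfies Theorem 2(b). For $\alpha=1$ we have $L(t)\sim\log(1/t)$ and $T_t\to T$ strongly, with $\limsup\|T_t\|\le1/2$ if $T=0$. So Theorem 2(a) applies.

For (c), work in a plane with orthonormal basis $e,e'$.

- If $c_->0$, spread mass $1/4$ uniformly on each of $[0,l_+e]$ and $[0,-l_-e]$, and put mass $1/4$ at each of $\pm le'$. With $a_n=n^{-1/2}$, direct integration on $\mathbb Re$ gives (11) with $b_\pm=(l_\pm^{-1}+l^{-1})/4$. These can be any positive numbers.
- If $c_-=0$, put mass $1/4$ at each of $0,e',-e'$, and spread mass $1/4$ on $[0,e]$ with distribution function proportional to $t^\alpha$. With $a_n=n^{-1/(2\alpha)}$, we get (11) with $b_-=\infty$. Rescaling $X$ gives any $c_+$.

In both examples the convergence is $\Gamma$-convergence. Projecting $v$ onto $\mathbb Re$ does not increase the contribution of the mass on that line. This contribution diverges locally uniformly outside the domain of $H$, while the contribution of the two remaining atoms converges locally uniformly. Theorem 2(c) completes the proof. $\square$

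## 5 Inference based on the sample median

In this section $X$ and $(a_n)$ satisfy the sufficient conditions of Theorem 2(a) or 2(b), and $Y=\nabla f(Z)$ is the limit. Let $\widehat m_n^*$ be a median of $n$ observations drawn with replacement from the sample.

**Theorem 3.** *The conditional law of $(\widehat m_n^*-\widehat m_n)/a_n$ converges weakly in probability to the law of $Y$ if and only if $\alpha=1$.*

*Proof.* Take two conditionally independent bootstrap samples. Their sign sums, centred at $\sum_iU_i$ and divided by $\sqrt n$, converge jointly with $Z_n$ to independent copies $Z',Z'',Z$ (Giné and Zinn 1990). The bound (5), applied conditionally to the empirical distribution, shows that both bootstrap criteria satisfy (4).

By (20), the two rescaled bootstrap errors converge jointly to
$$\big(\nabla f(Z+Z')-\nabla f(Z),\ \nabla f(Z+Z'')-\nabla f(Z)\big).$$
Consistency holds exactly when these are independent copies of $Y$. This is the criterion of Hoeffding (1952), obtained by computing the mean and variance of the conditional expectation of a bounded continuous function. It is satisfied for $\alpha=1$, when $\nabla f$ is linear.

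Conversely, independence implies that $\nabla f(z+Z')-\nabla f(z)$ has the law of $Y$ for almost every $z$. Fix such a $z\ne0$. Lemma 2 gives
$$f(z+x)-f(z)-\langle\nabla f(z),x\rangle=f(x)\qquad\text{for all }x.$$
The function $f$ is positive away from zero and homogeneous of degree $q=1+1/\alpha$. Taking $x=tz$ gives $(1+t)^q-1-qt=t^q$ for all $t>0$. Letting $t\downarrow0$ shows that $q=2$. $\square$

Inverting the classical spatial sign test (see Möttönen and Oja 1995) works in both cases and needs no knowledge of $a_n$. Put $U_i(x)=(X_i-x)/\|X_i-x\|$, with $0/0=0$. For $0<\delta<1$, let $q_n(x)$ be the $(1-\delta)$-quantile of the norm of a centred Gaussian element with covariance $n^{-1}\sum_iU_i(x)\otimes U_i(x)$. Define
$$C_n=\Big\{x:\Big\|n^{-1/2}\sum_iU_i(x)\Big\|\le q_n(x)\Big\}.$$

**Theorem 4.** *We have $P(m\in C_n)\to1-\delta$ and $\sup_{x\in C_n}\|x-m\|=O_P(a_n)$. This order is optimal in the following sense. If $Q$ is the law of $X$, then for every $\varepsilon>0$ there are laws $Q_n$ whose medians $m_n$ satisfy $\liminf\|m_n-m\|/a_n>0$, while $\|Q_n^{\otimes n}-Q^{\otimes n}\|_{TV}\le\varepsilon$.*

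*Proof.* The coverage statement is standard. At $x=m$ the statistic is $\|Z_n\|$, the covariance converges to $\Sigma$ in trace norm, and $\|Z\|$ has a continuous, strictly increasing distribution function on $(0,\infty)$.

Markov's inequality gives $q_n(x)\le\delta^{-1/2}$. The vector $-n^{-1/2}\sum_iU_i(a_nv)$ is a subgradient of $\widehat H_n-\langle Z_n,\cdot\rangle$ at $v$. Hence $a_nv\in C_n$ implies
$$\widehat H_n(v)\le(\|Z_n\|+\delta^{-1/2})\|v\|.$$
The ratio $\widehat H_n(v)/\|v\|$ is nondecreasing along rays. By Lemma 1, it is therefore enough to show that
$$\ell(M)=\liminf_n\inf_{\|v\|=M}H_n(v)/M\to\infty\qquad(M\to\infty).$$
In case (a), (1) gives $\ell(M)\ge\frac M2(1-\limsup\|T_t\|)$. In case (b), integrating (2) over $\{r\le cM\}$ and using (14) gives
$$\ell(M)\ge(cM)^\alpha\Big(1-\Big\|\int u\,d\sigma\Big\|-2c\Big),$$
which suffices for small $c>0$.

For optimality, take $dQ_n=(1+n^{-1/2}\langle z,U\rangle)\,dQ$ with $0<\|z\|<1$. The chi-squared divergence of the product laws is at most $e^{\|z\|^2}-1$, which is small for small $z$. The point $m_n/a_n$ minimizes a criterion of the form
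$$(1+O(n^{-1/2}))H_n(v)-\langle\Sigma z,v\rangle.$$
At a small positive multiple of $\Sigma z$, this criterion has a strictly negative limit. It is everywhere at least $-\|\Sigma z\|\|v\|$, so its minimizers stay away from zero. $\square$

## 6 Concluding remarks

We have classified the limit laws of the rescaled error of the sample $d_\theta$-median, and of the spatial median in any separable Hilbert space. The answer differs from Smirnov's in two respects. Rates slower than $\sqrt n$ are impossible, and the faster limits depend on a whole angular measure instead of two constants. In infinite dimension this measure may lie inside the unit ball.

Two questions remain open here. For the limit $Z$ in infinite dimension, that is, for $T=0$, our sufficient condition has one more requirement than our necessary one. In addition, we have considered only scalar normalizations about $m$. Normalization by operators could describe the smaller transversal fluctuations that disappear in the limits of type (c).
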